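# The Exact Regret of the Sparsity-Agnostic Lasso Bandit with Many Log-Concave Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-armed guarantee for the sparsity-agnostic Lasso bandit of Oh, Iyengar and Zeevi is proportional to a "balanced covariance" constant. For i.i.d. arms they bound this constant exponentially in $K$, and they suggest on numerical grounds that it grows at most linearly. We prove that its worst case over centered log-concave arms is $\Theta(K)$. More generally, the $j$-th smallest normalized eigenvalue of the greedy Gram matrix has worst case $\Theta(K^{-2/(j+1)})$, attained by the cube. We then determine the worst-case regret of the algorithm over symmetric log-concave arms up to an absolute constant: for long horizons it is $K\sigma\sqrt{s_0T\log(dT)}/\phi_0$. Finally, we show that the factor $K$ belongs to the algorithm. On well-conditioned instances, including our hard ones, another efficient sparsity-agnostic policy has regret polylogarithmic in $K$.

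## 1. Introduction

A linear contextual bandit offers $K$ feature vectors in each round and reveals a noisy linear reward for the one selected. When the dimension $d$ is large and only $s_0$ coordinates of the parameter are nonzero, a natural policy is to fit the Lasso and pull the arm that looks best. Oh, Iyengar and Zeevi (2021), henceforth OIZ, call this policy SA Lasso Bandit. It needs neither forced sampling nor the value of $s_0$. For linear rewards and normalized features, the leading term of their $K$-armed regret bound has order

$$\nu\, C_{\mathcal X}\,\frac{\sigma s_0\sqrt{T\log(dT)}}{\phi_0^2}. \tag{1}$$

Here $\sigma$ is the noise level, $\phi_0$ is the compatibility constant, $\nu$ measures asymmetry, and $C_{\mathcal X}$ is the balanced covariance constant.

For symmetric arms, $K$ enters (1) only through $C_{\mathcal X}$. OIZ obtain $C_{\mathcal X}=O(1)$ for Gaussian arms and for a high-dimensional sphere. For other i.i.d. arms their bound is a binomial coefficient of order $2^K/\sqrt K$. A footnote in their Section 7 suggests, on the basis of experiments, that the dependence on $K$ is at most linear. Their non-Gaussian experiments use the cube and an elliptical law.

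We determine how far (1) can be improved for log-concave arms. This class includes the uniform law on every convex body. We obtain three results.

**(a)** For i.i.d. centered log-concave arms $C_{\mathcal X}=O(K)$, while the cube has $C_{\mathcal X}\ge K/8$. We also find the worst-case order of every eigenvalue of the greedy Gram matrix, and the worst-case order of $C_{\mathcal X}$ for elliptical arms.

**(b)** We construct a symmetric log-concave instance on which SA Lasso Bandit has regret $\Omega(K\sigma\sqrt{s_0T\log(dT)}/\phi_0)$. We prove a matching upper bound under compatibility. So (1) can be improved to this rate and no further, in any of its parameters.

**(c)** For well-conditioned log-concave arms, we give a polynomial-time sparsity-agnostic policy with regret $\sqrt{s_0T}\,\mathrm{polylog}(dKT)$.

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4, 5 and 6 present (a), (b) and (c), and Section 7 lists open questions. Full proofs are in the appendix.

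## 2. Related Work

### 2.1 Review

Kannan et al. (2018) and Bastani et al. (2021) showed that random contexts can replace deliberate exploration. OIZ introduced balanced covariance to obtain this effect in sparse problems, and Ariu et al. (2022) adopted the condition. Ichikawa et al. (2024) record OIZ's conjecture on the size of $C_{\mathcal X}$ and identify further distributions on which greedy selection works. Kim and Oh (2024) treat densities with a controlled log-gradient. Lee et al. (2025) require compatibility only on the optimal arm, at the cost of a margin condition and forced sampling.

The closest quantitative result we know is due to Ren and Zhou (2024). They obtain $\sqrt{s_0T}$ regret for a batched greedy Lasso, up to logarithms and $K$-dependent diversity constants. Their Lemma 1 covers arms whose one-dimensional marginals have bounded densities. For log-concave arms it gives a least eigenvalue of order $K^{-2}$. We improve this to the sharp order $K^{-1}$ for independent arms. On the negative side, Liu and Song (2025) show that the Lasso loses a logarithmic factor in a related bandit model. We know of no earlier lower bound for SA Lasso Bandit on log-concave arms that grows polynomially with $K$.

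Wang et al. (2020) attain $\sqrt{s_0T}\,\mathrm{polylog}(dKT)$ regret for a class that includes standard Gaussian arms, using best subset selection with known $s_0$. Our policy in Section 6 shares their plan of running a low-dimensional bandit in each epoch. Its regression step is related to work of Kelner et al. (2024) on designs with a few outlying eigenvalues.

### 2.2 Why should more arms hurt a greedy policy?

Let $(U,W)$ be uniform on the diamond $|u|+|w|\le1$, and suppose that the current estimate favors large $U$. The best of $K$ arms lies within about $K^{-1/2}$ of the vertex $(1,0)$. The observed $W$ therefore has second moment of order $1/K$. A coefficient $\beta_W$ adds only about $\beta_W/K$ to the correlation that the Lasso compares with its penalty $\lambda$. Coefficients as large as $K\lambda$ can go unnoticed.

Some restriction on the shape of the law is needed for the loss to stop at $K$. If Rademacher arms are ranked by $x_1+x_2$, the winner has $x_1\ne x_2$ with probability at most $(3/4)^K$. We show that, up to constants, no centered log-concave law is worse than the diamond.

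## 3. Preliminaries

### 3.1 Notation

We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $\|A\|_\infty$ for the largest absolute entry of $A$. The orthogonal projection onto a subspace $E$ is $P_E$. The letters $c,C$ denote positive absolute constants that may change from line to line. A law is *isotropic* if it has mean zero and identity covariance. Throughout, $d,K\ge2$ and
$$L_t=4\log t+2\log d.$$

### 3.2 The Model and the Algorithm

In round $t$ the learner sees a fresh independent copy $(X_{t,1},\dots,X_{t,K})$ of the arms. It selects one of them, $X_t$, and observes $Y_t=X_t^\top\beta^*+\epsilon_t$. The noise is independent and $\sigma$-sub-Gaussian. The history through round $t$ is $\mathcal F_t$. The support $S_0$ of $\beta^*$ has size $s_0\ge1$, and the regret is
$$\mathcal R(T)=\sum_{t\le T}\mathbb E\Big[\max_aX_{t,a}^\top\beta^*-X_t^\top\beta^*\Big].$$

SA Lasso Bandit starts from $\hat\beta_1=0$ and pulls an arm maximizing $X_{t,a}^\top\hat\beta_t$. Ties are broken by index or at random. It then computes
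$$\hat\beta_{t+1}\in\arg\min_\beta\ \frac1{2t}\sum_{\tau\le t}(Y_\tau-X_\tau^\top\beta)^2+\lambda_t\|\beta\|_1,\qquad \lambda_t=\lambda_0\sqrt{L_t/t}.$$
For features bounded by one, OIZ prescribe $\lambda_0=2\sigma$.

### 3.3 Regularity Conditions

**Assumption 1 (Log-concave arms).** The arms are i.i.d. with a mean-zero log-concave density $f$ and covariance $\Sigma$.

**Assumption 2 (Bounds and compatibility).** We have $\|X_{t,a}\|_\infty\le1$ and $\|\beta^*\|_1\le b$. Moreover, $\phi_0^2\|\beta_{S_0}\|_1^2\le s_0\|\beta\|_\Sigma^2$ whenever $\|\beta_{S_0^c}\|_1\le3\|\beta_{S_0}\|_1$.

Let $\nu\in[1,\infty]$ be the least constant with $f(-x)\le\nu f(x)$ almost everywhere. It is at most the relaxed symmetry constant of OIZ, and it equals one for symmetric arms.

Given $\beta\ne0$, sort the arms as $X_{(1)},\dots,X_{(K)}$ in increasing order of $X^\top\beta$, and put
$$G_k(\beta)=\mathbb E\big[X_{(k)}X_{(k)}^\top\big].$$
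Then $\sum_kG_k=K\Sigma$, and $G_K$ is the Gram matrix of the greedy arm. By exchangeability, the constant $C_{\mathcal X}$ of OIZ is the least number, taken to be at least one, such that
$$G_k(\beta)\preceq C_{\mathcal X}\big(G_1(\beta)+G_K(\beta)\big)\quad\text{for all }k\text{ and }\beta .$$
Let $\gamma_1(\beta)\le\dots\le\gamma_d(\beta)$ be the eigenvalues of $\Sigma^{-1/2}G_K(\beta)\Sigma^{-1/2}$.

## 4. The Balanced Covariance Constant

**Theorem 1 (Spectrum of the greedy arm).** *Suppose that Assumption 1 holds.*

*(a) For all $\beta\ne0$ and $j\le d$, we have $\gamma_j(\beta)\ge cK^{-2/(j+1)}$.*

*(b) $C_{\mathcal X}\le CK$.*

*(c) If the arms are uniform on $[-1,1]^d$, then $C_{\mathcal X}\ge K/8$. Moreover, for each $j<d$ there is a $\beta$ with $\gamma_j(\beta)\le CK^{-2/(j+1)}$.*

**Discussion of Theorem 1.** No symmetry is assumed, and the constants depend on neither $d$ nor $j$. Greedy selection can shrink the second moment in one direction by a factor $K$. It can shrink two directions at once only by $K^{2/3}$, and three only by $K^{1/2}$. All but $O(\log K)$ directions keep a constant share of their variance. The uniformity in $j$ uses the slicing theorem of Klartag and Lehec (2025). Part (b) and Section 5 need only its classical two-dimensional case.

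Elliptical laws need not be log-concave, and we treat them separately.

**Proposition 1 (Elliptical arms).** *Let the arms be i.i.d. copies of $\varrho AU$. Here $U$ is uniform on the unit sphere of $\mathbb R^q$ with $q\ge3$, the matrix $A$ has rank $q$, and $\varrho>0$ is independent of $U$ with $\mathbb E\varrho^2<\infty$. Then $C_{\mathcal X}\le2(4K)^{2/(q-1)}$. If $\varrho$ is constant, then $C_{\mathcal X}\ge K^{2/(q-1)}/27$.*

Thus OIZ's linear prediction holds for the cube and for elliptical laws of rank at least three. On the sphere, $C_{\mathcal X}$ stays bounded exactly when $\log K=O(q)$.

## 5. Regret Analysis

### 5.1 Regret Bounds for SA Lasso Bandit

Put $T_0=K^2s_0^2\phi_0^{-4}\log(dT)$.

**Theorem 2 (Lower bound).** *Let $2\le s_0\le d$, $0<\phi_0\le1/1250$, $\lambda_0\ge2\sigma>0$ and $T\ge C(1+\lambda_0^2/b^2)T_0$. There is an instance satisfying Assumptions 1 and 2, with $\nu=1$ and $\phi_0^2I\preceq\Sigma\preceq I$, on which SA Lasso Bandit has*
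$$\mathcal R(T)\ge\frac{K\lambda_0\sqrt{s_0T\log(dT)}}{2500\,\phi_0}.$$

**Theorem 3 (Upper bound).** *Suppose that Assumptions 1 and 2 hold and $\lambda_0\ge2\sigma$. Put $K_\nu=K\log(e\min\{\nu,K\})$. Then SA Lasso Bandit has*
$$\mathcal R(T)\le CbT_0+C\,\frac{K_\nu\lambda_0\sqrt{s_0T\log(dT)}}{\phi_0}.$$

**Discussion of Theorems 2 and 3.** For symmetric arms $K_\nu=K$. With $\lambda_0=2\sigma$, the worst-case regret is therefore
$$\Theta\Big(K\sigma\sqrt{s_0T\log(dT)}\big/\phi_0\Big)$$
once $T$ exceeds a threshold that is only logarithmic in $d$. Compared with (1), the factor $s_0/\phi_0^2$ is replaced by its square root, and asymmetry costs at most a logarithm. The factor $K$ cannot be removed, even for $d=s_0=2$, and a larger $\lambda_0$ does not help. As usual in worst-case bounds, the hard parameter depends on $T$. The hard feature law depends on neither $T$ nor $K$.

OIZ bound the features in Euclidean norm, and the same rate is exact in that normalization. Theorem 3 applies directly. Testing compatibility on random sign vectors shows that $|X|\le1$ forces $\phi_0\le s_0^{-1/2}$. Appendix B.2 gives the lower bound with $|X|\le1$ for every $\phi_0\le s_0^{-1/2}/1250$.

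### 5.2 Challenges and Proof Outlines

#### 5.2.1 The Shape of the Greedy Arm

The density of the greedy arm is at most $Kf$. This alone would allow it to occupy a slab of width $1/K$, giving a second moment of order $K^{-2}$. We rule this out by showing that the greedy arm cannot be much thinner in an unexplored direction than in the direction of the ranking.

**Lemma 1.** *Let the arms be i.i.d. with an isotropic log-concave density $f$ on $\mathbb R^n$, $n\ge2$, and be ranked by a unit vector $\theta$. Put $y=\mathbb EX_{(K)}$, $R=1+|y|$ and $\omega^2=\operatorname{Var}(\theta^\top X_{(K)})$. Suppose that $\mathbb E(v^\top X_{(K)})^2\le\gamma\le1/256$ for all unit $v$ in a subspace $F$ of dimension $n-1$. Then:*

*(i) $1/K\le C^nf(y)R\,\omega\,\gamma^{(n-1)/2}$.*

*(ii) If $a\in\mathbb R^n$ and $t\in(0,1]$ satisfy $(f(a)/\sup f)^t\ge e^{-4n}$ and $t|\theta^\top(a-y)|\le\omega/6$, then $t|v^\top(a-y)|\le Cn\sqrt\gamma$ for all unit $v\in F$.*

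*(iii) $\omega\le CnR\sqrt\gamma$.*

#### 5.2.2 The Hard Instance

A degenerate $G_K(\beta)$ causes regret only if the algorithm moves to $\beta$ and stays there. Put $r=s_0-1$, $v=r^{-1/2}(e_2+\dots+e_{s_0})$ and $\rho=1/500$. Let $(U,W)$ be uniform on the diamond, and let $\zeta$ be independent and uniform on $[-1,1]^d$. Define
$$X=Ue_1+\rho\big(Wv+P_{\{e_1,v\}^\perp}\zeta\big),\qquad \beta^*=\delta\Big(e_1+\frac{16}{\rho}v\Big),\qquad \delta=K\sqrt r\,\lambda_T. \tag{2}$$
The mean reward is $\delta(U+16W)$, so $W$ matters most. The Lasso nevertheless detects $U$ first, and exploiting $U$ then conceals $W$.

**Lemma 2.** *Let $\lambda_0\ge2\sigma$ and $\delta\le\lambda_0/768$. On instance (2), with probability at least $1/2$, $\hat\beta_t\in\mathbb Re_1$ for all $t\le T$.*

#### 5.2.3 Removing the Last Logarithm

An estimation error $v$ costs at most $2\,\mathbb E\max_a|v^\top X_a|$ per round. This can be of order $\|v\|_\Sigma\log K$, so Theorem 1 alone would give the factor $K\log K$. Under symmetry, however, directions with long tails are proportionally better explored.

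**Lemma 3.** *Under Assumption 1, for all $\beta\ne0$ and all $v$,*
$$\|v\|_\Sigma\ \mathbb E\max_a|v^\top X_a|\le CK_\nu\,v^\top G_K(\beta)v .$$
*The inequality also holds with $\Sigma$ in place of $G_K(\beta)$.*

## 6. Extension beyond Greedy Selection

Theorem 1 suggests that only $O(\log K)$ directions need deliberate exploration. The following policy finds a subspace of polylogarithmic dimension that nearly contains $\beta^*$, and explores only there.

**Algorithm 1.** The inputs are $\sigma$ and $b$. Put $m=\lceil\log(2K)\rceil$ and use epochs of lengths $1,2,4,\dots$. Play arbitrarily in the first. After an epoch of length $n$, compute $\hat\Sigma=\frac1n\sum X_tX_t^\top$ and $\hat z=\frac1n\sum Y_tX_t$ from its rounds. If $m\ge d$, take $\mathcal V=\mathbb R^d$ and go to Step 3.

1. **Repair the Gram matrix.** Among $H\succeq0$ with all $H_{jj}\le1$ and $\|H-\hat\Sigma\|_\infty\le2\sqrt{L_n/n}$, maximize the sum of the $m$ smallest eigenvalues. Let $h$ be the smaller of $1$ and the $m$-th smallest eigenvalue of the maximizer $H$. Form $B$ from $H$ by raising every eigenvalue below $h$ to $h$. Put $\mathcal W=\mathbb R\hat z+\operatorname{range}(B-H)$.

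2. **Select coordinates.** Let $\Pi_Jz$ minimize $w^\top Bw-2z^\top w$ over $w$ supported on $J$. Start from $J_0=\emptyset$. For $i<2d$, choose a set $I_i$ of at most $m$ coordinates with
$$\|g\|_\infty\le2m\|g_{I_i}\|_\infty\quad\text{for all }g\in(I-B\Pi_{J_i})\mathcal W,$$
and put $J_{i+1}=J_i\cup I_i$. Let $\mathcal V$ be the sum of the subspaces $\Pi_{J_i}\mathcal W$ over the powers of two $i\le2d$.

3. **Play the next $N=2n$ rounds.** Represent each arm by $\psi=P_{\mathcal V}X$. Put $\Gamma=2m(2+\log_2d)\log(1+Nd)$ and $\alpha=b+\sigma\sqrt{\Gamma+4\log N}$. Keep layers $\ell=0,\dots,\lceil\log_4N\rceil$. Layer $\ell$ stores $A_\ell=I+\sum\psi\psi^\top$ and $\hat\vartheta_\ell=A_\ell^{-1}\sum Y\psi$, summed over the rounds of this epoch assigned to it. In each round, start with all arms active and visit the layers in order.
   - If an active arm has $\|\psi\|_{A_\ell^{-1}}>2^{-\ell}$, pull it and assign the round to layer $\ell$.
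   - Otherwise, deactivate the arms whose score $\psi^\top\hat\vartheta_\ell$ is more than $2\alpha2^{-\ell}$ below the best active score.
   - If every layer is passed, pull any active arm.

**Discussion of the algorithm.** Step 1 is a semidefinite program, and half of its optimal value suffices. The set $I_i$ is a 2-approximate barycentric spanner of the coordinate functionals on a space of dimension at most $m$. It can be computed in polynomial time (Awerbuch and Kleinberg, 2008). Step 2 runs forward selection (Shalev-Shwartz et al., 2010) on a whole subspace of responses at once. Step 3 is the layered elimination of Auer (2002). Takemura et al. (2021) showed that this scheme tolerates unknown misspecification.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $\phi_0^2I\preceq\Sigma\preceq I$. Algorithm 1, which uses neither $s_0$ nor $\phi_0$, has*
$$\mathcal R(T)\le C(\sigma+b)\,\phi_0^{-3}\log^2(2K)\log^4(dKT)\sqrt{s_0T}.$$

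The instances of Theorem 2 satisfy these hypotheses. For fixed $\sigma$, $b$ and $\phi_0$, SA Lasso Bandit is therefore suboptimal by a factor $K/\mathrm{polylog}(dKT)$, even among efficient sparsity-agnostic policies.

## 7. Concluding Remarks

For symmetric log-concave arms, both the balanced covariance constant and the regret of SA Lasso Bandit are linear in $K$ in the worst case. Two questions remain open.

**Other greedy estimators.** Theorem 1 applies to every greedy policy, but Theorem 2 uses the Lasso's threshold. We do not know the best dependence on $K$ that a different estimator can achieve without deliberate exploration.

**Compatibility alone.** Theorem 4 assumes eigenvalue bounds, whereas Theorem 3 needs only compatibility. We do not know whether that weaker condition allows an efficient sparsity-agnostic policy with polylogarithmic dependence on $K$.

## Appendix A. Proofs for Section 4

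### A.1 Facts on Log-Concave Densities

Let $\xi$ have a log-concave density $p$ on $\mathbb R^n$, with mean $\mu$ and covariance $S$. Linear images of $\xi$ are log-concave. For $n=1$, so are its distribution and survival functions (Prékopa, 1973). We use five standard facts.

**(F1)** If $n=1$, then $\sup p\le S^{-1/2}$, each side of $\mu$ has probability at least $1/e$, and $\mathbb P(|\xi-\mu|\ge u\sqrt S)\le e^{1-u}$ (Lovász and Vempala, 2007, Section 5). The density bound gives $\mathbb E|\xi-z|\ge\sqrt S/4$ for every $z$. Hence $\mathbb E\xi^2\le17(\mathbb E|\xi|)^2$.

**(F2)** $\mathbb E\log(\sup p/p(\xi))\le n$ (Bobkov and Madiman, 2011). By Jensen's inequality, $p(\mu)\ge e^{-n}\sup p$.

**(F3)** $(2\pi e)^{-n/2}\le\sqrt{\det S}\,\sup p\le C^n$. The left inequality holds because Gaussians maximize entropy. The right one is the slicing theorem (Klartag and Lehec, 2025), in its equivalent form for densities (Ball, 1988; Klartag, 2006).

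**(F4)** $p(x)\le e^44^n\exp(-|S^{-1/2}(x-\mu)|)\sup p$.

To check this, take $p$ isotropic and $x\ne0$, and put $A=\{a:a^\top x\ge0\}$. By (F1),
$$e^{1-|x|/2}\ge\mathbb P\big(\xi^\top x\ge|x|^2/2\big)=2^{-n}\int_Ap\Big(\frac{x+a}2\Big)da\ge2^{-n}\int_A\sqrt{p(x)p(a)}\,da\ge\frac{2^{-n}}e\sqrt{\frac{p(x)}{\sup p}}.$$

**(F5)** If $n=1$, $\mu=0$, $z>0$ and $u\ge1$, then $\mathbb P(\xi\ge uz)\le(e\,\mathbb P(\xi\ge z))^u$. This follows from (F1) and log-concavity of the survival function at $0$, $z$ and $uz$.

### A.2 Proof of Lemma 1

Let $Z=\theta^\top X$ have distribution function $\Psi$. The greedy arm has the log-concave density
$$h(x)=Kf(x)\Psi(\theta^\top x)^{K-1}.$$
Let $S$ be its covariance. Even without the hypothesis on $F$, we have
$$\theta^\top y\ge\mathbb E\max(Z_1,Z_2)=\tfrac12\mathbb E|Z_1-Z_2|\ge\tfrac18,\qquad \mathbb E|Z_{(K)}|\le\theta^\top y+2\mathbb E(Z_1)_-\le R. \tag{3}$$

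*(i)* Let $u$ be a unit normal to $F$. Since $|P_Fy|\le\sqrt\gamma\le1/16$, (3) gives $|\theta^\top u|\ge1/(16R)$. Let $Q$ be the matrix whose rows are $\theta$ and an orthonormal basis of $F$. Hadamard's inequality for $QSQ^\top$ gives
$$|\theta^\top u|\sqrt{\det S}\le\omega\gamma^{(n-1)/2}.$$
By (F2) and (F3), $Kf(y)\ge h(y)\ge c^n/\sqrt{\det S}$. Combining these bounds proves (i).

*(ii)* Put $x=y+t(a-y)$. Log-concavity gives $f(x)\ge f(y)(f(a)/\sup f)^t\ge e^{-4n}f(y)$.

The function $\Psi^K$ is the distribution function of $Z_{(K)}$. By (F1), it is $1/\omega$-Lipschitz and is at least $1/e$ at $\theta^\top y$. Hence $\Psi(\theta^\top x)^{K-1}\ge1/e-1/6>1/5$. With (F2), this yields
$$h(x)\ge\tfrac15e^{-4n}Kf(y)\ge\tfrac15e^{-5n}\sup h.$$
Now (F4) gives $|S^{-1/2}(x-y)|\le Cn$. Therefore $|v^\top(x-y)|\le Cn\|v\|_S\le Cn\sqrt\gamma$.

*(iii)* Fix a unit $v\in F$. Each of the events
$$f(X)<e^{-4n}\sup f,\qquad|\theta^\top X|>2,\qquad|v^\top X|<\tfrac18$$
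has probability at most $1/4$. This follows from (F2) with Markov's inequality, from Chebyshev's inequality, and from (F1), respectively. Choose a point $a$ outside all three events. Then $|\theta^\top(a-y)|\le2R$ and $|v^\top(a-y)|\ge1/16$. By (F1) and (3), $\omega\le4R$. We may therefore apply (ii) with $t=\omega/(12R)$, which proves (iii). ∎

### A.3 Proof of Theorem 1

For (a) and (b), a linear change of variables lets us assume $\Sigma=I$. Put $\theta=\beta/|\beta|$. Projecting the arms onto a subspace that contains $\theta$ preserves isotropy, log-concavity and the ranking.

*(a)* We may assume $\gamma:=\gamma_j\le1/256$. Let $F$ be spanned by the bottom $j$ eigenvectors of $G_K$. By (3), $\theta\notin F$. Project onto $F+\mathbb R\theta$, which has dimension $n=j+1$. Parts (i) and (iii) of Lemma 1 give
$$\gamma^{n/2}\ge\frac{c^n}{KR^2f(y)}. \tag{4}$$
By (F3) and (F4), $R^2f(y)\le C^n$. Thus $\gamma\ge cK^{-2/n}$.

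*(b)* Fix $k$ and a unit vector $v$, and project onto a plane containing $v$ and $\theta$. Put $y=\mathbb EX_{(K)}$ and $y'=\mathbb EX_{(1)}$. Reversing the ranking if necessary, assume $f(y)\le f(y')$. Let $\gamma$ be the least eigenvalue of the planar $G_K$. It suffices to prove $v^\top G_kv\le CK\gamma$. Since $v^\top G_kv\le K$, we may assume $\gamma\le1/256$. Then (4) holds with $n=2$.

In the plane, $f(x)\le C_0e^{-|x|}$ for an absolute constant $C_0$. Put $\ell=\log(eC_0/f(y))$, so that $\ell\ge R$. The arm $X_{(k)}$ has the log-concave density
$$h_k(x)=f(x)\,\pi\big(\Psi(\theta^\top x)\big),$$
where $\pi$ is the $\mathrm{Beta}(k,K-k+1)$ density.

Let $z=\mathbb EZ_{(k)}$. By (F1), $\pi$ has mass at least $1/e$ on each side of $\Psi(z)$. The ratio of $\pi$ to its distribution function is nonincreasing, and its ratio to its survival function is nondecreasing. These facts give $\pi(\Psi(z))\ge\sup\pi/e$.

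The segment $[y',y]$ contains a point $x$ with $\theta^\top x=z$, and $f(x)\ge f(y)$ there. Hence $\sup h_k\ge f(y)\sup\pi/e$. On the other hand, $h_k(x)\le C_0e^{-|x|}\sup\pi$ everywhere. It follows that
$$\log\big(\sup h_k/h_k(x)\big)\ge|x|-\ell .$$
By (F2), $\mathbb E|X_{(k)}|\le\ell+2$, and so $v^\top G_kv\le C\ell^2$ by (F1). Together with (4), this gives
$$v^\top G_kv/\gamma\le CK\ell^4f(y)\le CK\ell^4e^{-\ell}\le CK.$$

*(c)* Put $n=j+1$ and $\beta=e_1+\dots+e_n$. Let $\xi_i\ge0$ be one minus the $i$-th coordinate of $X_{(K)}$. The variables $\xi_1,\dots,\xi_n$ are exchangeable and log-concave. The greedy arm minimizes their sum, so
$$\mathbb E\xi_1\le\mathbb E\min_a\max_{i\le n}\big(1-X_a^{(i)}\big)=2\int_0^1(1-u^n)^Kdu\le2K^{-1/n}.$$
Let $v\perp\beta$ be supported on the first $n$ coordinates. Exchangeability and (F1) give
$$v^\top G_Kv=|v|^2\big(\mathbb E\xi_1^2-\mathbb E\xi_1\xi_2\big)\le68K^{-2/n}|v|^2.$$
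These vectors form a $j$-dimensional space and $\Sigma=I/3$, which proves the eigenvalue bound.

For $C_{\mathcal X}$, we may assume $K\ge3$. Take $\beta=e_1+e_2$ and $v=e_1-e_2$, and let $\Psi$ be the distribution function of $\beta^\top X$. Then
$$\mathbb E\big[(v^\top X)^2\mid\beta^\top X=z\big]=\tfrac13(2-|z|)^2=\tfrac83\min\{\Psi(z),1-\Psi(z)\}.$$
Since $v^\top\Sigma v=2/3$, both $v^\top G_1v$ and $v^\top G_Kv$ are at most $4v^\top\Sigma v/(K+1)$. The identity $\sum_kG_k=K\Sigma$ now gives
$$K\le\frac{8\big(1+(K-2)C_{\mathcal X}\big)}{K+1},$$
which implies $C_{\mathcal X}\ge K/8$. ∎

### A.4 Proof of Proposition 1

If $A^\top\beta=0$, all scores tie and OIZ's condition is void. Otherwise, linear invariance lets us assume $A=I_q$ and $\beta=e_1$. Write $X=(Z,X^\perp)$. By rotational symmetry, $G_k$ is diagonal, with first entry $\mathbb EZ_{(k)}^2$ and remaining entries $\mathbb E|X_{(k)}^\perp|^2/(q-1)$. Also $G_1=G_K$. The first entry is handled by $Z_{(k)}^2\le Z_{(1)}^2+Z_{(K)}^2$.

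Given $\varrho=r$, the density of $Z$ is proportional to $(1-z^2/r^2)^{(q-3)/2}$ on $|z|<r$. This family has monotone likelihood ratio in $|z|$. Hence $\mathbb E[\varrho^2\mid Z=z]$ is nondecreasing in $|z|$. Since $|Z_{(k)}|\le\max\{|Z_{(1)}|,|Z_{(K)}|\}$, we obtain $\mathbb E|X_{(k)}|^2\le2\mathbb E|X_{(K)}|^2$ for every $k$. Averaging over $k$ gives $\mathbb E\varrho^2\le2\mathbb E|X_{(K)}|^2$.

The law $\mathrm{Beta}(\frac{q-1}2,\frac12)$ of $|U^\perp|^2$ stochastically dominates $\mathrm{Beta}(\frac{q-1}2,1)$. Thus $\mathbb P(|U^\perp|\le u)\le u^{q-1}$. With $u=(4K)^{-1/(q-1)}$,
$$\mathbb E|X_{(K)}^\perp|^2\ge u^2\Big(\mathbb E|X_{(K)}|^2-Ku^{q-1}\mathbb E\varrho^2\Big)\ge\frac{u^2}2\mathbb E|X_{(K)}|^2\ge\frac{u^2}4\mathbb E|X_{(k)}^\perp|^2.$$
Therefore $C_{\mathcal X}\le2/u^2$.

Now let $\varrho=1$. For $u\le1$, the cap $\{Z\ge0,\ |U^\perp|\le u\}$ has area at least that of its projection. Its probability is thus at least $u^{q-1}/(2q)\ge(u/3)^{q-1}$. Consequently
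$$\mathbb E|X_{(K)}^\perp|^2\le\int_0^\infty2u\,e^{-K(u/3)^{q-1}}du\le9K^{-2/(q-1)}.$$
Averaging the definition of $C_{\mathcal X}$ over $k$ gives $2/3\le\mathbb E|U^\perp|^2\le18C_{\mathcal X}K^{-2/(q-1)}$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Proof of Lemma 2

We use a sequential form of the primal-dual witness argument (Wainwright, 2009). Put $\Lambda_t=t\lambda_t=\lambda_0\sqrt{tL_t}$. This sequence is increasing and is at least $\lambda_0$. Also $\lambda_T\le2\lambda_t$ for $t\le T$, because $L_t/t$ decreases for $t\ge2$ and $L_2\le3L_1$.

Consider an auxiliary process that uses the same arms, noise and tie-breaking, but restricts the Lasso to $\mathbb Re_1$. Write $X_t,U_t,W_t,Y_t$ for the quantities it selects and observes. Its estimates $\theta_te_1$ satisfy $\theta_1=0$ and
$$\theta_{t+1}=\operatorname{sign}(D_t)\frac{(|D_t|-\Lambda_t)_+}{Q_t},\qquad D_t=\sum_{\tau\le t}U_\tau Y_\tau,\quad Q_t=\sum_{\tau\le t}U_\tau^2.$$

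**Conditional moments.** The auxiliary process looks only at the first coordinates of the current arms. Given those coordinates, $W_t$ is uniform on $[-(1-|U_t|),\,1-|U_t|]$, and the selected $\zeta$ is independent and centered. Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. For $j\ge2$,
$$|X_t^{(j)}|\le3\rho,\qquad\mathbb E_t[U_tW_t]=\mathbb E_t[X_t^{(j)}U_t]=0,\qquad\mathbb E_t[X_t^{(j)}W_t]=\rho v_j\mathbb E_t[W_t^2].$$
Whatever the sign of $\theta_t$, we have $\mathbb E_t[U_t^2]\ge\mathbb E(U_+)^2=1/12$.

Let $\Psi$ be the distribution function of $U$. Then $\mathbb E[W^2\mid U]=\frac23\min\{\Psi(U),1-\Psi(U)\}$. It follows that
$$\mathbb E_t[W_t^2]\le1/K\quad\text{whenever }\theta_t\ne0. \tag{5}$$

**A good event.** Put $\mu_\tau=\delta(U_\tau+16W_\tau)$, so that $|\mu_\tau|\le16\delta$. We require two properties for all $t$.

First, $|\sum_{\tau\le t}U_\tau\epsilon_\tau|\le\frac34\Lambda_t$. Since $\lambda_0\ge2\sigma$, the Azuma-Hoeffding inequality bounds the failure probability by $\sum_t2(dt^2)^{-9/4}<0.45$.

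Second, consider the following summands and scales $\varsigma$, with $j\ge2$.

| Summand | $U_\tau^2$ | $U_\tau\mu_\tau$ | $X_\tau^{(j)}\mu_\tau$ | $X_\tau^{(j)}U_\tau$ | $X_\tau^{(j)}\epsilon_\tau$ |
|---|---|---|---|---|---|
| $\varsigma$ | $1$ | $16\delta$ | $48\rho\delta$ | $3\rho$ | $3\rho\sigma$ |

We require each sum over $\tau\le t$ to lie within $4\varsigma\sqrt{tL_t}$ of the sum of its conditional means. There are at most $3d$ sums, so this fails with probability at most $6d\sum_t(dt^2)^{-16}<0.01$.

Both properties hold with probability at least $1/2$, and we now assume them. Since $64\delta\le\lambda_0/12$,
$$\frac{\delta t}{12}-\frac56\Lambda_t\le D_t\le\delta t+\frac56\Lambda_t. \tag{6}$$

**Few rounds have a zero estimate.** If $\theta_{t+1}=0$, then $D_t\le\Lambda_t$, and (6) gives $\delta t\le22\Lambda_t$. Let $N_t$ count the rounds $\tau\le t$ with $\theta_\tau=0$. Applying this bound to the last such round gives
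$$\delta N_t\le\delta+22\Lambda_t\le23\Lambda_t. \tag{7}$$

**The estimate stays small.** If $\theta_{t+1}\ne0$, then (6) gives $\delta t>\Lambda_t/6$, and hence $\sqrt{tL_t}\le t/128$. Thus $Q_t\ge t/12-t/32\ge t/20$. By (6) again, $|\theta_{t+1}|\le20\delta$.

**No other coordinate enters.** Let $j\ge2$ and $t\le T$. Note that $\delta t/(K\sqrt r)=t\lambda_T\le2\Lambda_t$. By (5) and (7),
$$\begin{aligned}\Big|\sum_{\tau\le t}X_\tau^{(j)}(Y_\tau-U_\tau\theta_{t+1})\Big|&\le12\rho\sqrt{tL_t}\,(\sigma+16\delta+20\delta)+\frac{16\rho\delta}{\sqrt r}\Big(N_t+\frac tK\Big)\\&\le\rho\,(12+16\cdot25)\Lambda_t<\Lambda_t.\end{aligned}$$
So $\theta_{t+1}e_1$ satisfies the optimality conditions of the unrestricted Lasso, strictly in every coordinate $j\ge2$. All Lasso solutions have the same residual, so they all vanish in those coordinates. Since $Q_t>0$ almost surely, the solution is unique. By induction on $t$, SA Lasso Bandit coincides with the auxiliary process through round $T$. ∎

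### B.2 Completion of the Proof

The law in (2) has a symmetric log-concave density and is supported in $[-1,1]^d$. Its covariance satisfies $\rho^2I/6\preceq\Sigma\preceq I$. The condition $\delta\le\lambda_0/768$ follows from $T\ge CK^2s_0\log(dT)$.

The arm with the largest $W$ has $\mathbb EU=0$. Since $W$ has density at most one, $\mathbb E\max_aW_a\ge1/8$, as in (3). The optimal expected reward is therefore at least $2\delta$.

On the event $\{\hat\beta_t\in\mathbb Re_1\}$, which is determined by the past, the conditional expected reward of the algorithm is at most $\delta$. Lemma 2 gives
$$\mathcal R(T)\ge\frac{\delta T}2=\frac{K\lambda_0}2\sqrt{rTL_T}\ge\frac{K\lambda_0}2\sqrt{s_0T\log(dT)}. \tag{8}$$

Put $\kappa=\sqrt6\,\phi_0/\rho\le1$. Build (2) for the input $\lambda_0/\kappa$, then multiply the features by $\kappa$ and divide $\beta^*$ by $\kappa$. The algorithm with input $\lambda_0$ on the scaled instance makes the same choices as the algorithm with input $\lambda_0/\kappa$ on the unscaled one. Thus (8) holds with $\lambda_0/\kappa$ in place of $\lambda_0$, which is the claimed bound.

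The scaled covariance satisfies $\phi_0^2I\preceq\Sigma\preceq I$, and this implies compatibility. Finally, the assumption on $T$ gives
$$\|\beta^*\|_1\le CKs_0\lambda_0\phi_0^{-2}\sqrt{\log(dT)/T}\le b.\qquad∎$$

For the Euclidean normalization, also divide the coordinates $j>s_0$ by $\sqrt d$. The proof of Lemma 2 is unchanged. Compatibility persists because those coordinates are uncorrelated with the first $s_0$. Before scaling by $\kappa$ we have $|X|^2\le1+\rho^2(s_0+1)\le s_0$. After scaling, $|X|\le1$ whenever $\phi_0\le s_0^{-1/2}/1250$.

## Appendix C. Proof of Theorem 3

### C.1 Proof of Lemma 3

Assume $\Sigma=I$ and $|v|=1$. Put $\gamma=v^\top G_Kv$ and $M=\mathbb E\max_a|v^\top X_a|$. By (F1), $1/4\le M\le2+\log K$. This proves the statement for $\Sigma$.

Theorem 1 gives $\gamma\ge c/K$. This settles the case $\nu\ge K$ and the case of bounded $K$. We may therefore assume that $\nu<K$, that $K$ exceeds a large absolute constant, and that $\gamma\le M/K$. Then $\gamma\le1/256$ and $\sqrt\gamma\le M/16$. By (3), $v\ne\pm\theta$, where $\theta=\beta/|\beta|$.

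Project onto the plane of $v$ and $\theta$, which does not increase $\nu$. Use the notation of Lemma 1 with $F=\mathbb Rv$. We estimate three probabilities.

First, $\mathbb P(|v^\top X|\ge M/8)\ge1/(e\sqrt K)$. Otherwise (F5) would give $\mathbb P(|v^\top X|\ge uM/8)\le2K^{-u/2}$ for $u\ge1$, and hence
$$M\le\frac M4+\frac M8\int_2^\infty2K^{1-u/2}du=\frac M4+\frac M{2\log K}<M.$$

Second, (3) gives $\mathbb P(Z_{(K)}\ge2R)\le1/2$, so $\mathbb P(Z\ge2R)\le1/K$. By (F5) and the definition of $\nu$,
$$\mathbb P\big(|Z|\ge2R\log(e\nu)\big)\le(1+\nu)(e/K)^{1+\log\nu}\le2e/K.$$

Third, (F3) and (F4) give
$$\mathbb P\big(f(X)<K^{-8}\sup f\big)\le K^{-4}\int\sqrt{f\sup f}\le CK^{-4}.$$

For large $K$, the first probability exceeds the sum of the other two. So there is a point $a$ with
$$|v^\top a|\ge M/8,\qquad|\theta^\top a|\le2R\log(e\nu),\qquad f(a)\ge K^{-8}\sup f.$$
Put $t=\omega/(18R\log(e\nu))$. By Lemma 1(iii), $t\le C\sqrt\gamma\le1/\log K$, so Lemma 1(ii) applies. Since $|v^\top(a-y)|\ge M/16$, it gives
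$$\omega\le CR\log(e\nu)\sqrt\gamma/M.$$
Substituting into Lemma 1(i) and using $R^2f(y)\le C$, we obtain $M\le CK\log(e\nu)\gamma$. ∎

### C.2 Completion of the Proof

As in OIZ, we compare $\hat\Sigma_t=\frac1t\sum_{\tau\le t}X_\tau X_\tau^\top$ with $\Sigma_t=\frac1t\sum_{\tau\le t}\mathbb E[X_\tau X_\tau^\top\mid\mathcal F_{\tau-1}]$. By the Azuma-Hoeffding inequality, with probability at least $1-4/t^2$,
$$\Big\|\frac1t\sum_{\tau\le t}\epsilon_\tau X_\tau\Big\|_\infty\le\sigma\sqrt{L_t/t},\qquad\|\hat\Sigma_t-\Sigma_t\|_\infty\le2\sqrt{L_t/t}. \tag{9}$$
Each summand of $\Sigma_t$ equals $G_K(\hat\beta_\tau)$, or $\Sigma$ if $\hat\beta_\tau=0$. Thus $\Sigma_t\succeq c\Sigma/K$, and Lemma 3 holds for all $v$ with $\Sigma_t$ in place of $G_K$.

Assume (9) and put $\Delta=\hat\beta_{t+1}-\beta^*$. Comparing the Lasso objective at $\hat\beta_{t+1}$ and $\beta^*$ gives
$$\Delta^\top\hat\Sigma_t\Delta\le\lambda_t\big(3\|\Delta_{S_0}\|_1-\|\Delta_{S_0^c}\|_1\big).$$
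Hence $\Delta$ lies in the compatibility cone, and $\|\Delta\|_1\le4\|\Delta_{S_0}\|_1\le4\sqrt{s_0}\|\Delta\|_\Sigma/\phi_0$. Therefore
$$\Delta^\top\Sigma_t\Delta\le\frac{3\lambda_t\sqrt{s_0}}{\phi_0}\|\Delta\|_\Sigma+\frac{32s_0}{\phi_0^2}\sqrt{\frac{L_t}t}\,\|\Delta\|_\Sigma^2.$$
For $CT_0\le t\le T$, the last term is at most half of the left side. By Lemma 3, the conditional regret in round $t+1$ is then at most
$$2\,\mathbb E\Big[\max_a|\Delta^\top X_{t+1,a}|\ \Big|\ \mathcal F_t\Big]\le CK_\nu\lambda_t\sqrt{s_0}/\phi_0.$$
Summing over $t$ gives the leading term. Every round costs at most $2b$. So the first $CT_0$ rounds and the failures of (9) together cost at most $CbT_0$. ∎

## Appendix D. Proof of Theorem 4

Put $\mathcal L=\log(dKT)$. Fix an epoch of length $n$ and assume (9) for its rounds. This has probability at least $1-4/n^2$.

### D.1 The Subspace Nearly Contains the Parameter

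Since $B-H$ has rank less than $m$, we have $\dim\mathcal W\le m$ and $\dim\mathcal V\le m(2+\log_2d)$. We claim that
$$\operatorname{dist}(\beta^*,\mathcal V)\le C(\sigma+b)\phi_0^{-3}m^{3/2}\mathcal L\sqrt{s_0/n}. \tag{10}$$
This is trivial if $m\ge d$, so let $m<d$.

Let $E$ be any $m$-dimensional subspace. By (F3), $P_EX_a$ has density at most $(C/\phi_0)^m$. A ball of radius $\sqrt{2m\gamma}$ in $E$ has volume at most $(4\pi e\gamma)^{m/2}$. For a suitable $\gamma=c\phi_0^2\le1$, we therefore have
$$\mathbb P\big(|P_EX_a|^2\le2m\gamma\big)\le e^{-m}\le\frac1{2K}.$$
A union bound gives $\mathbb E\min_a|P_EX_a|^2\ge m\gamma$. Under any policy, then, the $m$ smallest eigenvalues of the epoch's matrix $\Sigma_n$ sum to at least $m\gamma$. By (9), $\Sigma_n$ is feasible in Step 1. Hence $B\succeq\gamma I$. Also $B_{jj}\le2$, because $B-H\preceq I$.

Put $z=\hat z+(B-H)\beta^*\in\mathcal W$ and $u=z-B\beta^*=\hat z-H\beta^*$. By (9) and the constraint on $H$,
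$$\|u\|_\infty\le\eta:=2(\sigma+b)\sqrt{L_n/n}.$$
Define
$$\Phi(w)=w^\top Bw-2z^\top w,\qquad w_i=\Pi_{J_i}z,\qquad g_i=z-Bw_i,\qquad \delta_i=\Phi(w_i)-\Phi(\beta^*).$$
The vector $g_i$ vanishes on $J_i$. Thus
$$\delta_i=2g_i^\top(\beta^*-w_i)-\|\beta^*-w_i\|_B^2\le2\sqrt{s_0}\|g_i\|_\infty|\beta^*-w_i|-\gamma|\beta^*-w_i|^2\le\frac{s_0\|g_i\|_\infty^2}\gamma.$$
Optimizing over the best single coordinate of $I_i$ gives
$$\delta_{i+1}\le\delta_i-\frac{\|g_i\|_\infty^2}{8m^2}\le\Big(1-\frac\gamma{8m^2s_0}\Big)\delta_i.$$

Initially $\delta_0\le2b^2+2\eta b\le2n\eta^2$. Also $J_i$ grows whenever $g_i\ne0$, so $\delta_d\le0$. Hence $\delta_i\le\eta^2$ for all
$$i\ge i^*:=\min\big\{d,\ \lceil8m^2s_0\log(2n)/\gamma\rceil\big\}.$$
Take a power of two $i\in[i^*,2i^*)$. Then $w_i\in\mathcal V$, and $\Delta=w_i-\beta^*$ has at most $k=s_0+2mi^*$ nonzero entries. Since $\delta_i=\|\Delta\|_B^2-2u^\top\Delta$, we get
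$$\gamma|\Delta|^2\le\eta^2+2\eta\sqrt k\,|\Delta|.$$
Thus $|\Delta|\le3\eta\sqrt k/\gamma$, which proves (10).

### D.2 Regret in the Next Epoch

Condition on $\mathcal V$ and put $\vartheta=P_{\mathcal V}\beta^*$, so that $|\vartheta|\le b$. By (F1) and $\Sigma\preceq I$, with probability at least $1-1/N$ every arm offered in the epoch satisfies
$$|X^\top\beta^*-\psi^\top\vartheta|\le\varepsilon:=C\mathcal L\operatorname{dist}(\beta^*,\mathcal V).$$

Let $N_\ell$ be the number of rounds assigned to layer $\ell$. Each such round multiplies $\det A_\ell$ by at least $1+4^{-\ell}$, while $\log\det A_\ell\le\Gamma/2$. Hence $N_\ell\le4^\ell\Gamma$.

Theorem 1 of Abbasi-Yadkori et al. (2011), applied to one layer, states that with probability at least $1-p$, at all times,
$$\Big\|\sum\epsilon_t\psi_t\Big\|_{A_\ell^{-1}}^2\le\sigma^2\big(\log\det A_\ell+2\log(1/p)\big).$$
Take $p=N^{-2}$ and a union bound over the at most $N$ layers. On these events, whenever a round passes layer $\ell$, every active arm satisfies
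$$|\psi^\top(\hat\vartheta_\ell-\vartheta)|\le2^{-\ell}\big(\alpha+\varepsilon\sqrt{N_\ell}\big)\le\alpha2^{-\ell}+\varepsilon\sqrt\Gamma.$$

The elimination at that layer therefore lowers the best active value of $\psi^\top\vartheta$ by at most $2\varepsilon\sqrt\Gamma$. Every survivor is within $4\alpha2^{-\ell}+2\varepsilon\sqrt\Gamma$ of the previous best. A round that passes exactly $\ell\ge1$ layers thus has regret at most
$$8\alpha2^{-\ell}+2\ell\varepsilon\sqrt\Gamma+2\varepsilon.$$

We have $N_\ell2^{-\ell}\le\sqrt{N\Gamma}$. Rounds that pass every layer have $2^{-\ell}\le N^{-1/2}$, and layer zero costs at most $2b\Gamma$. The regret of the epoch is therefore at most
$$C\big(b\Gamma+\alpha\mathcal L\sqrt{N\Gamma}+\varepsilon N\mathcal L\sqrt\Gamma\big).$$
Since $\Gamma\le Cm\mathcal L^2$, (10) bounds this by $C(\sigma+b)\phi_0^{-3}m^2\mathcal L^4\sqrt{s_0N}$. The failure events add at most $2bN(4/n^2+2/N)\le Cb$ in expectation. Summing over the doubling epochs proves the theorem. ∎
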